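# A Sharp Finite-Size Scaling Law for Learning Semantic Languages with Correlated Skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Chang and Hong explained the emergence of skills by applying density evolution to a random skill-text bipartite graph. Their scaling law is asymptotic, and it assumes that a text contains a Poisson number of uniformly chosen skills. We prove a scaling law at finite size for general text distributions, in which skills may be correlated and may have unequal frequencies. For the 1-skill learner, the only hypothesis is a bound $\kappa$ on how often two skills occur together. With $n$ skills, the final testing error agrees with density evolution within a window of relative width $O(\sqrt{\kappa\log(2+n\kappa)})$ in the number of training texts. The constant is absolute, and the graph need not be locally tree-like. A matching construction shows that this width is optimal up to a constant factor. We also obtain bounds, uniform over all iterations, for learners that acquire several skills from one text. These cover a growing number of classes and Zipf-distributed skills.

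**Index Terms.** Emergence of skills, density evolution, finite-size scaling, iterative decoding, random hypergraphs.

## I. Introduction

The loss of a large language model decreases predictably with the amount of training data [1], yet some of its abilities appear abruptly [2]. Arora and Goyal [3] studied this phenomenon through a bipartite graph that joins each text to the skills it requires. Liao, Chang and Hong [4] added a training process, called Successive Cancellation of Novel Skills (SCNS). Their *1-skill learner* acquires a skill whenever it is the only novel skill of some training text. Suppose that each text has a Poisson number of uniformly chosen skills, with mean $c$, and that there are $R$ training texts per skill. Their main result is that, as the number $n$ of skills grows, the testing error is given by

$$\epsilon=1-e^{-ce^{-cR(1-p)}},\qquad p=1-P_{\rm suc}\big(ce^{-cR(1-p)}\big). \tag{1}$$

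Here $p$ is the largest solution in $[0,1]$, and $P_{\rm suc}(\rho)=e^{-\rho}$ for the 1-skill learner. Emergence corresponds to a jump of this solution.

The concentration theorem behind (1) concerns a fixed number of iterations [5]. The end of the process is well understood when the skills are exchangeable. Darling and Norris [6] proved a limit theorem for the final set in a Poisson random hypergraph. Dembo and Montanari [7] gave a precise description of the $n^{-1/2}$ transition window for the dual problem of hypergraph cores. Nayak and Varshney [8] applied finite-size scaling of this kind to language models.

Less is known without exchangeability. Morrison and Noel [9] proved a sharp threshold for the same rule on random subhypergraphs of nearly regular uniform hypergraphs, in a regime of rare seeds that differs from ours. Horváth and Keliger [10] bounded the mean-field error on general hypergraphs, with constants that depend on the time horizon. Jia, Cao and Yan [11] recently treated unequal frequencies by mean-field calculations. They also observed that co-occurrence patterns move the threshold in real corpora.

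We therefore ask how accurately density evolution predicts the *final* testing error for a *general* text distribution. Our contributions are the following.

(i) **A Scaling Law for General Languages:** Let $\mathcal E(D)$ be the error predicted by density evolution for $D$ training texts, and let $\kappa$ be the co-occurrence parameter of Definition 2. With any prescribed confidence, the final error of the 1-skill learner satisfies
$$\mathcal E((1+\theta)D)-\theta\le\epsilon\le\mathcal E((1-\theta)D)+\theta,\qquad \theta=O\big(\sqrt{\kappa\log(2+n\kappa)}\big)$$
(Theorem 5). The constant does not depend on $D$, the text lengths, the degrees or the number of iterations. For the language of [4], this gives (1) with a window of order $n^{-1/2}$.

(ii) **Optimality of the Window:** The order of $\theta$ cannot be improved anywhere in the range from $\kappa\asymp1/n$ to $\kappa\asymp1/\log n$ (Theorem 6). Density evolution is thus valid for all languages with parameter $\kappa$ exactly when $\kappa\log n\to0$.

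(iii) **More Capable Learners:** For learners that acquire up to $r$ skills at once, we bound the error at all iterations simultaneously (Theorem 9). This class includes the $r$-skill and near-far learners of [4].

(iv) **Many Classes and Arbitrary Frequencies:** The multi-class law of [4] extends to arbitrary skill frequencies, provided that each class supplies many more than $\log^2(nD)$ training texts (Corollary 10).

Several of our tools are borrowed. Exponential resistances go back to Sellke [12], and a related equivalence between cascades and thresholds appears in [13]. Bracketing a contagion between two perturbed systems is used in [14]. Our tail bound comes from Finner's inequality [15] and is a weighted form of the bound in [16]. The construction in (ii) uses nucleation, which is familiar from bootstrap percolation [17].

Section II sets up the model. Section III proves the scaling law, and Section IV proves its optimality. Sections V and VI treat more capable learners and multiple classes. Section VII lists what remains open.

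## II. Semantic Languages

### A. General Text Distributions

**Definition 1 (Semantic Language).** A *language* consists of a set $\mathcal S$ of $n$ skills, a set $\mathcal T$ of texts, a set of skills $\phi(t)\subseteq\mathcal S$ for each text $t$, and a probability distribution $\mu$ on $\mathcal T$.

Texts that the learner treats identically can be merged, so we take $\mathcal T$ finite. We write $\mu_s$, $\mu_{su}$ and $\mu_{suv}$ for the probability that a text contains all the indicated skills. We write $\sigma_s$ for the probability that $\phi(t)=\{s\}$.

**Definition 2 (Spread Language).** For $\kappa>0$, a language is *$\kappa$-spread* if $\mu_u\le\kappa$ for every skill $u$, and $\mu_{su}\le\kappa\sigma_s$ for all distinct skills $s,u$.

In the *uniform language* of [4], a text contains each skill independently with probability $w=1-e^{-c/n}$. This language is $\kappa$-spread with $\kappa=ce^c/n$.

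A small $\kappa$ does not make the sampled graph tree-like. For example, mix the uniform language in equal parts with texts that contain each skill independently with probability $n^{-3/5}$. Then $\kappa=O(n^{-1/5})$. With $n$ training texts, however, the expected number of four-cycles through a skill has order $n^{3/5}$.

### B. Sampling and Testing

We replace the degree and connection assumptions of [4] by the following one.

**(S)** (Poisson sampling) The training set consists of a Poisson number, with mean $D$, of independent samples from $\mu$.

Equivalently, the numbers of copies of the texts $t$ are independent Poisson variables with means $D\mu(t)$. Our learners never lose from extra texts. The results therefore transfer to a training set of fixed size $D$, at the cost of a further change of order $\sqrt D$ in $D$.

A learner who knows the set $A$ of skills has testing error
$$\epsilon(A)=\mu\{t:\phi(t)\not\subseteq A\}.$$
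For $y\in[0,\infty)^{\mathcal S}$, let $\tilde A(y)$ contain each skill $u$ independently with probability $1-e^{-y_u}$, and put $\bar\epsilon(y)=\mathsf E\,\epsilon(\tilde A(y))$. Inequalities between vectors are coordinatewise, and logarithms are natural.

## III. The 1-Skill Learner

### A. Density Evolution

SCNS starts from $L_0=\emptyset$. It forms $L_{i+1}$ by adding to $L_i$ every skill $s$ such that $\phi(t)\setminus L_i=\{s\}$ for some training text $t$. The final set is $L=L_n$. Define the *exposure* of $s$ under $A$ by
$$\lambda_s(A)=D\,\mu\{t:s\in\phi(t)\subseteq A\cup\{s\}\}.$$
It does not depend on whether $s\in A$. In a $\kappa$-spread language,

$$0\le\lambda_s(A\cup\{u\})-\lambda_s(A)\le\kappa\lambda_s(\emptyset). \tag{2}$$

Density evolution is the recursion $y^{(0)}=0$, $y^{(i+1)}=F(y^{(i)})$, where

$$F_s(y)=\mathsf E\,\lambda_s(\tilde A(y))=D\sum_{t:\,s\in\phi(t)}\mu(t)\prod_{u\in\phi(t)\setminus\{s\}}(1-e^{-y_u}). \tag{3}$$

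The map $F$ is bounded, continuous and nondecreasing. Hence the iterates increase to a fixed point $y(D)$, which is the least $y$ satisfying $F(y)\le y$. The predicted error
$$\mathcal E(D)=\bar\epsilon(y(D))$$
is nonincreasing in $D$.

In the uniform language with $D=Rn$, all coordinates of each iterate are equal, and
$$F_s(y)=Dw(1-we^{-y})^{n-1}=(1+O(1/n))\,cRe^{-ce^{-y}},\qquad \bar\epsilon(y)=1-e^{-ce^{-y}}+O(1/n).$$
The substitution $y=cR(1-p)$ recovers (1).

### B. Exponential Resistances

We first compute the exact law of SCNS. Fix sets $\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_I$. For $s\notin C_i$, let
$$\mathcal T_{s,i}=\{t:\phi(t)\setminus C_i=\{s\}\}.$$
These sets increase with $i$, and the expected number of training texts in $\mathcal T_{s,i}$ is $\lambda_s(C_i)$. Sets belonging to different skills are disjoint. Indeed, if $t\in\mathcal T_{s,i}\cap\mathcal T_{u,j}$ and $i\le j$, then $\{u\}\subseteq\{s\}$.

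The event that $L_i=C_i$ for all $i\le I$ says the following: for each $i<I$ and $s\notin C_i$, the set $\mathcal T_{s,i}$ contains a training text if and only if $s\in C_{i+1}$. By (S), its probability is a product over the skills. With the convention $\lambda_s(C_{-1})=0$, the factor of $s$ is
$$e^{-\lambda_s(C_{i-1})}-e^{-\lambda_s(C_i)}\quad\text{if }s\in C_{i+1}\setminus C_i,\qquad e^{-\lambda_s(C_{I-1})}\quad\text{if }s\notin C_I.$$
These are the probabilities that an exponential variable of mean 1 lies in $(\lambda_s(C_{i-1}),\lambda_s(C_i)]$ and in $(\lambda_s(C_{I-1}),\infty)$, respectively. We have proved the next statement.

**Proposition 3.** *Let $X_s$, $s\in\mathcal S$, be independent exponential variables of mean 1. For every language, the SCNS process of the 1-skill learner has the same law as*

$$L_0=\emptyset,\qquad L_{i+1}=\{s:X_s\le\lambda_s(L_i)\}. \tag{4}$$

We call $X_s$ the *resistance* of $s$ and work with (4). The set
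$$A(y)=\{s:X_s\le y_s\}$$
has the same law as $\tilde A(y)$.

To control functions of $A(y)$, we use Finner's inequality [15]. Let each $f_t\ge0$ depend only on the independent variables $X_u$ with $u\in V_t$. Let $p_t\ge0$ satisfy $\sum_{t:u\in V_t}p_t\le1$ for every $u$. The inequality states that $\mathsf E\prod_tf_t^{p_t}\le\prod_t(\mathsf Ef_t)^{p_t}$. In the setting of the next lemma, we take $f_t=e^{\xi I_t}$ and $p_t=a_t/\Delta$ to obtain (5). The usual Chernoff bounds for a Poisson variable then give (6).

**Lemma 4.** *Let $Z=\sum_ta_tI_t$, where $a_t\ge0$ and $I_t\in\{0,1\}$ depends only on $(X_u)_{u\in V_t}$. Suppose that $\sum_{t:u\in V_t}a_t\le\Delta$ for every $u$. Then, for all real $\xi$ and all $x>0$,*

$$\mathsf Ee^{\xi Z/\Delta}\le\exp\big((e^\xi-1)\mathsf EZ/\Delta\big), \tag{5}$$

$$\mathsf P\big(Z<\mathsf EZ-\sqrt{2\Delta x\,\mathsf EZ}\big)\le e^{-x},\qquad \mathsf P\big(Z>\mathsf EZ+\sqrt{2\Delta x\,\mathsf EZ}+\Delta x\big)\le e^{-x}. \tag{6}$$

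### C. The Scaling Law

**Theorem 5 (Scaling Law).** *Consider a $\kappa$-spread language with $n$ skills. Let $D>0$ and $0<\delta<1$, and suppose that*
$$\theta=24\sqrt{\kappa\log\frac{4(2+n\kappa)^2}{\delta}}\le\frac12 .$$
*Then, with probability at least $1-\delta$, the 1-skill learner satisfies*

$$\mathcal E((1+\theta)D)-\theta\le\epsilon(L)\le\mathcal E((1-\theta)D)+\theta. \tag{7}$$

*Proof.* Put
$$N=2+n\kappa,\qquad \ell=\log(4N^2/\delta)>2,\qquad \eta=\theta/2=12\sqrt{\kappa\ell}\le1/4,$$
and let $y^\pm=y((1\pm2\eta)D)$. The functions $\lambda_s$ and $F_s$ always refer to $D$. A skill with $\sigma_s=0$ has $\mu_s=0$ and can be ignored. Thus $F_s\ge\lambda_s(\emptyset)>0$.

The exponential distribution function is concave on $[0,\infty)$. So for $f,b>0$ and any real $a$,

$$\mathsf P(af<X_s\le bf)\le(b-a)^+/b. \tag{8}$$

We show that $L$ lies between $A(y^-)$ and $A(y^+)$, up to $\eta/\kappa$ exceptional skills on each side.

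**(i) A bound over all iterations.** Let $y^{(0)}=0$ and $y^{(i+1)}=(1-2\eta)F(y^{(i)})$, so that $y^{(i)}\uparrow y^-$. Write $A_i=A(y^{(i)})$ and
$$W_s=\sup_{i\ge0}\Big(1-\frac{\lambda_s(A_i)}{F_s(y^{(i)})}\Big).$$
We claim that

$$\mathsf P\big(W_s>12\sqrt{\kappa x}\big)\le4Ne^{-x}\qquad(x\ge1). \tag{9}$$

The proof is by dyadic chaining. Let $Z_i=\lambda_s(A_i)/\lambda_s(\emptyset)$ and $v_i=\mathsf EZ_i$. Both sequences are nondecreasing, and $1\le v_i\le1+n\kappa$ by (2). Lemma 4 applies to $Z_i$ with $V_t=\phi(t)\setminus\{s\}$ and $\Delta=\kappa$. Since the sets $A_i$ are nested, it also applies to $Z_j-Z_i$ for $i\le j$.

For $k\ge0$, let $\pi_k(i)$ be the least $j$ with $\lfloor2^kv_j\rfloor=\lfloor2^kv_i\rfloor$. The map $\pi_k$ takes at most $2^kN$ values. For $k\ge1$, the index $\pi_{k-1}(i)\le\pi_k(i)$ is determined by $\pi_k(i)$, and the increment $Z_{\pi_k(i)}-Z_{\pi_{k-1}(i)}$ has mean at most $2^{1-k}$.

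Apply the lower tail in (6) to each $Z_{\pi_0(i)}$ with parameter $x$, and to each increment of level $k$ with parameter $x+k$. The total failure probability is at most $Ne^{-x}\sum_{k\ge0}(2/e)^k\le4Ne^{-x}$. Also, $Z_i\ge Z_{\pi_k(i)}$ and $v_i\le v_{\pi_k(i)}+2^{-k}$ for every $k$. Summing the increments and letting $k\to\infty$, we obtain, outside the failure event and for all $i$,
$$v_i-Z_i\le\sqrt{2\kappa xv_i}+2\sqrt{\kappa x}\sum_{k\ge1}\sqrt{(k+1)2^{-k}}\le12\sqrt{\kappa x}\;v_i .$$
The last step holds because the series is less than 5 and $v_i\ge1$. This proves (9). Integrating the tail gives

$$\mathsf E(W_s-\eta)^+\le4N\int_\eta^\infty e^{-z^2/(144\kappa)}\,dz\le\frac{288N\kappa}{\eta}e^{-\ell}. \tag{10}$$

**(ii) Few skills of $A(y^-)$ are missed.** Fix a horizon $I$. Let $L^s$ be the final set of (4) when $X_s$ is replaced by $+\infty$. Let $j_s$ be the largest $i\le I$ such that
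$$|A_i\setminus(L^s\cup\{s\})|\le\eta/\kappa.$$
It exists because $A_0=\emptyset$. Put $f_s=F_s(y^{(j_s)})$. None of $L^s$, $j_s$, $f_s$ and $W_s$ depends on $X_s$. By (2),

$$\lambda_s(L^s)\ge\lambda_s(A_{j_s})-\eta\lambda_s(\emptyset)\ge(1-W_s-\eta)f_s. \tag{11}$$

Call $s$ *late* if
$$(1-W_s-\eta)f_s<X_s\le(1-2\eta)f_s .$$
Conditioning on the other resistances and using (8), we find that $s$ is late with probability at most $2\,\mathsf E(W_s-\eta)^+$.

Suppose that $|A_I\setminus L|>\eta/\kappa$. Let $j<I$ be the largest index with $|A_j\setminus L|\le\eta/\kappa$, and take any $s\in A_{j+1}\setminus L$. Since $s$ is never learned, we have $L^s=L$ and $X_s>\lambda_s(L^s)$. It follows that $j_s\ge j$, and therefore
$$X_s\le y_s^{(j+1)}=(1-2\eta)F_s(y^{(j)})\le(1-2\eta)f_s.$$
Together with (11), this shows that $s$ is late. So there are more than $\eta/\kappa$ late skills. By Markov's inequality and (10),
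$$\mathsf P\big(|A_I\setminus L|>\eta/\kappa\big)\le\frac{576\,nN\kappa^2}{\eta^2}e^{-\ell}\le\frac{4N^2e^{-\ell}}{\ell}\le\frac\delta2 .$$
Almost surely $A_I\uparrow A(y^-)$. Hence $|A(y^-)\setminus L|\le\eta/\kappa$ with probability at least $1-\delta/2$.

**(iii) Few skills outside $A(y^+)$ are learned.** Recall that $y^+=(1+2\eta)F(y^+)$. Define
$$U_s=\frac{\lambda_s(A(y^+))}{F_s(y^+)}-1,\qquad Y=\{s:y_s^+<X_s\le(1+U_s+\eta)F_s(y^+)\}.$$
If $|Y|\le\eta/\kappa$, then (2) gives
$$\lambda_s(A(y^+)\cup Y)\le(1+U_s+\eta)F_s(y^+)\quad\text{for every }s.$$
In that case, induction in (4) shows that $L\subseteq A(y^+)\cup Y$.

The variable $U_s$ does not depend on $X_s$, so (8) gives $\mathsf P(s\in Y)\le\mathsf E(U_s-\eta)^+$. Apply (5) to $1+U_s$ with $\Delta=\kappa$ and $\xi=\eta/2$. Since $e^\xi-1-\xi\le\xi^2$, we get $\mathsf Ee^{\eta U_s/(2\kappa)}\le e^{\eta^2/(4\kappa)}$. Thus
$$\mathsf E(U_s-\eta)^+\le\frac{2\kappa}\eta\,\mathsf Ee^{\eta(U_s-\eta)/(2\kappa)}\le\frac{2\kappa}\eta e^{-36\ell}.$$
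Markov's inequality now gives $\mathsf P(|Y|>\eta/\kappa)\le Ne^{-\ell}\le\delta/8$.

**(iv) The testing error.** Lemma 4 applies to $\epsilon(A(y^\pm))$ with $V_t=\phi(t)$ and $\Delta=\kappa$. Note that $\sqrt{2\kappa\ell}+\kappa\ell\le\eta$. So, except with probability $2e^{-\ell}\le\delta/8$,
$$\epsilon(A(y^-))\le\bar\epsilon(y^-)+\eta,\qquad\epsilon(A(y^+))\ge\bar\epsilon(y^+)-\eta.$$
One skill changes $\epsilon$ by at most $\kappa$. The exceptional skills in (ii) and (iii) therefore cost at most $\eta$ on each side. This proves (7). ∎

In particular, if $\mathcal E$ has a jump much larger than $\theta$ at $D^*$, then the actual error drops within the window $(1\pm O(\theta))D^*$. In the uniform language $n\kappa=ce^c$ is constant, so $\theta=O(n^{-1/2})$ for fixed $c$ and $\delta$.

## IV. Optimality of the Window

The logarithm in Theorem 5 is needed. A language can consist of about $n\kappa$ subjects. One of them is likely to be unusually easy, and it can start a cascade through the others.

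**Theorem 6 (Optimality).** *There is an absolute constant $C_0$ with the following property. Suppose that $n\kappa\ge C_0$ and $\kappa\log(2+n\kappa)\le1$, and put*
$$\theta=10^{-5}\sqrt{\kappa\log(2+n\kappa)}.$$
*Then there are a $\kappa$-spread language with $n$ skills and at most three skills per text, and a number $D$, such that the 1-skill learner satisfies*
$$\mathcal E((1+\theta)D)\ge\tfrac34\qquad\text{and}\qquad\mathsf P\big(\epsilon(L)\le\tfrac12\big)\ge0.9 .$$

*Proof.* **(i) The language.** Let $m=\lceil50/\kappa\rceil$, and let $B=2^g-1$ be the largest number of this form with $mB\le n$. Place a block of $m$ skills at each node of a complete binary tree with $g$ levels. Any remaining skills occur in no text. Put
$$\gamma=10^{-4}\sqrt{(\log B)/m}.$$
We have $\log B\le m\le51/\kappa$ and $B\ge n\kappa/153$. For large $C_0$, it follows that $\max(\theta,1/m)\le\gamma\le10^{-4}$.

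Let $a=\log(4/3)-1/6=0.1210\ldots$ and $b=8/3$. The function $a+bx^2+\log(1-x)$ decreases on $[0,1/4]$, increases on $[1/4,3/4]$, and decreases afterwards. It vanishes at $1/4$ and exceeds $0.08$ at $7/8$. Hence

$$a+bx^2\ge-\log(1-x)\qquad(0\le x\le7/8). \tag{12}$$

The texts and their weights are as follows:

- each single skill of a block has weight $a-42\gamma$;
- each triple inside a block has weight $b/\binom{m-1}2$;
- each pair with one skill in each of two adjacent blocks has weight $56\gamma/m$.

Let $D_0$ be the total weight, and let $\mu$ be the weight divided by $D_0$. For a skill $s$ in a block,
$$D_0\sigma_s\ge0.116,\qquad D_0\mu_{su}\le\frac{2b}{m-1},\qquad D_0\mu_s<3.$$
Since also $D_0\ge0.1m$, the language is $(50/m)$-spread, and hence $\kappa$-spread. We train with $D=(1-\gamma)D_0$.

**(ii) The prediction.** Evaluate (3) for $D_0$ at the constant vector $y=\log(4/3)$, for which $1-e^{-y}=1/4$. A block has at most three neighbors, so
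$$F_s(y)\le a-42\gamma+\frac b{16}+3\cdot\frac{56\gamma}4=\log\frac43 .$$
Therefore $y(D_0)\le\log(4/3)$. Every text contains a skill, so $\mathcal E((1+\theta)D)\ge\mathcal E(D_0)\ge3/4$.

**(iii) A block that stalls.** Call a block *mastered* if at least $7/8$ of its skills lie in $L$. Let $S(z)$ be the fraction of the resistances in a block that exceed $z$.

Consider a block whose learned fraction is $x<7/8$. Its novel skills have a common exposure $z=\lambda_s(L)\in[0.1,3]$. Their resistances exceed $z$, so $S(z)\ge1-x$.

Let $\chi=1$ if the block has a mastered neighbor, and $\chi=0$ otherwise. At $D_0$, the pairs contribute at least $49\gamma\chi$ to the exposure, and the triples contribute
$$b\binom{xm}2\Big/\binom{m-1}2\ge bx^2-\frac3m\ge bx^2-3\gamma.$$
Passing from $D_0$ to $D$ costs at most $3\gamma$. Thus $z\ge a+bx^2-48\gamma+49\gamma\chi$, and (12) gives

$$S(z)\ge e^{-z-48\gamma+49\gamma\chi}. \tag{13}$$

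Call a block *typical* if $S(z)<e^{-z+\gamma}$ for all $z\in[0.1,3]$. Call it *easy* if $S(z)<e^{-z-48\gamma}$ for all such $z$. Both properties depend only on the block's own resistances. By (13), every easy block is mastered, and so is every typical block with a mastered neighbor.

**(iv) Typical and easy blocks.** The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [18] states that the empirical distribution function of $m$ independent samples deviates somewhere from the true one by more than $v$ with probability at most $2e^{-2mv^2}$. Hence a block is atypical with probability at most
$$q=2\exp(-2e^{-8}m\gamma^2)=2B^{-c_0},$$
where $c_0>0$ is absolute.

Let $\mathsf Q$ be the law under which the resistances in a block are independent exponentials of rate $1+490\gamma$. On $[0.1,3]$, their survival function is at most $e^{-z-49\gamma}$. This lies more than $e^{-4}\gamma$ below $e^{-z-48\gamma}$. So $\mathsf Q(\text{easy})\ge1-q\ge1/2$ for large $C_0$. Moreover,
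$$\mathsf E\Big(\frac{d\mathsf Q}{d\mathsf P}\Big)^2=\Big(\frac{(1+490\gamma)^2}{1+980\gamma}\Big)^m\le e^{m(490\gamma)^2}\le\sqrt B .$$
The Cauchy–Schwarz inequality yields $\mathsf P(\text{easy})\ge1/(4\sqrt B)$.

**(v) The cascade.** There are at least $B/2$ leaves. So some leaf is easy, except with probability $e^{-\sqrt B/8}$. Take the first easy leaf in a fixed order. The internal blocks are independent of the leaves, so all ancestors of this leaf are typical, except with probability $gq$. In that case the root is mastered.

Call a block *reachable* if every block on its path to the root is typical. Once the root is mastered, so is every reachable block. A text meets at most two blocks. By Markov's inequality, the texts that meet an unreachable block have total probability at most $1/8$, except with probability $16gq$.

Given the size of a text and the blocks it meets, each of its skills is uniform in its block. If these blocks are mastered, the text fails to be understood with probability at most $3/8$. Thus $\epsilon(L)\le1/2$, except with probability $e^{-\sqrt B/8}+17gq$. This is below $0.1$ for large $C_0$. ∎

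As $n\to\infty$, the condition $\kappa\log(2+n\kappa)\to0$ is equivalent to $\kappa\log n\to0$. A $\kappa$-spread language is also $\kappa'$-spread for every $\kappa'>\kappa$. Theorems 5 and 6 therefore give a criterion: (7) holds with high probability for some $\theta\to0$, uniformly over $D$ and over $\kappa$-spread languages, if and only if $\kappa\log n\to0$.

## V. More Capable Learners

### A. Learners of Capacity $r$

**Definition 7 (Learner of Capacity $r$).** For each text $t$, let $\mathcal U_t$ be a family of subsets of $\phi(t)$, each of size at most $r$, that is closed under taking subsets. When the set of novel skills of a training text $t$ belongs to $\mathcal U_t$, the learner acquires all of them.

Taking all sets of size at most $r$ gives the $r$-skill learner of [4]. Taking the sets with at most one skill from each of two classes gives the near-far learner. A rule drawn at random, once for each training text, is covered by regarding the rule as part of the text.

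In this section the language is arbitrary. The exposure becomes
$$\lambda_s(A)=D\,\mu\{t:s\in\phi(t),\ (\phi(t)\setminus A)\cup\{s\}\in\mathcal U_t\}.$$
We set $F_s(y)=\mathsf E\lambda_s(\tilde A(y))$ and define $y(D)$ and $\mathcal E(D)$ as before.

### B. Dependent Resistances

We construct resistances by running SCNS in continuous time. Let
$$\mathcal R_i=\{t:\phi(t)\setminus L_i\in\mathcal U_t\},\qquad\mathcal R_{-1}=\emptyset.$$
The set $L_i$ is determined by the training texts in $\mathcal R_{i-1}$. For $i=0,\dots,n$, reveal the training texts in $\mathcal R_i\setminus\mathcal R_{i-1}$ at independent uniform times in $(i,i+1]$. By (S), each such text $t$ arrives at rate $D\mu(t)$, given the past.

An arrival *hits* those of its skills that have not yet been hit. There are at most $r$ of them. The skills hit by time $i$ are exactly those of $L_i$. After time $n+1$, let each remaining skill be hit separately at rate 1.

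Let $\Lambda_s(\tau)$ be the integral of the hitting rate of $s$ up to time $\tau$. Let $X_s$ be its value when $s$ is hit. While $s$ is unhit, its rate on $(i,i+1]$ is $\lambda_s(L_i)-\lambda_s(L_{i-1})$, where $\lambda_s(L_{-1})=0$. Hence (4) holds almost surely. The resistances may now be dependent, so we need a substitute for Lemma 4.

Fix $y$, and let $Z(y)=\sum_ta_tI_t(A(y))$. Here $a_t\ge0$, each $I_t(A)$ is an indicator determined by $A\cap V_t$, and the $I_t$ are all nondecreasing or all nonincreasing. Suppose that $\sum_{t:u\in V_t}a_t\le\Delta$ for every $u$. We may assume $\Delta>0$, since otherwise $Z$ is constant. Put
$$\bar Z(y)=\sum_ta_t\,\mathsf EI_t(\tilde A(y)),\qquad\beta=\sum_ta_t\sum_{\{u,v\}\subseteq V_t}D\mu_{uv},$$
where the inner sum is over pairs of distinct skills.

Define $M_u(\tau)=1-e^{-(y_u-\Lambda_u(\tau))^+}$ until $u$ is hit, and $M_u(\tau)=\mathbf 1\{X_u\le y_u\}$ afterwards. At time 0, $M_u=1-e^{-y_u}$. At time $n+1+\max_uy_u$, the vector $M$ is almost surely the indicator of $A(y)$.

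Let $\varrho(H)$ be the current rate at which exactly the set $H$ is hit. Such a hit adds to $M$ a vector $Q_H$. Its coordinate $u$ equals $1-M_u$ if $u\in H$ and $\Lambda_u<y_u$, and is zero otherwise. Between hits, $dM/d\tau=-\sum_H\varrho(H)Q_H$.

Let $G_t$ be the multilinear extension of $I_t$ to $[0,1]^{\mathcal S}$. For $|\xi|\le1/2$, put
$$\Phi(M)=\prod_t(1+\xi G_t(M))^{p_t},\qquad p_t=\frac{a_t}{r\Delta}.$$
For a smooth function $f$, write
$$\mathcal D_Hf=f(M+Q_H)-f(M)-\nabla f(M)\cdot Q_H .$$
The drift of $\Phi(M)$ is $\sum_H\varrho(H)\,\mathcal D_H\Phi$.

The pure second derivatives of $G_t$ vanish. Its mixed second derivatives lie in $[-1,1]$, because $I_t$ is a monotone indicator. Taylor's formula gives $|\mathcal D_HG_t|\le\binom{|H\cap V_t|}2$.

Since $|H|\le r$, the exponents $p_t$ with $V_t\cap H\ne\emptyset$ sum to at most 1. For such exponents, the weighted AM–GM inequality reads $\prod z_t^{p_t}\le1+\sum p_t(z_t-1)$. Apply it to the ratios $z_t=(1+\xi G_t(M+Q_H))/(1+\xi G_t(M))$. This gives
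$$\frac{\mathcal D_H\Phi}{\Phi}\le\sum_tp_t\frac{\xi\,\mathcal D_HG_t}{1+\xi G_t}\le2|\xi|\sum_tp_t\binom{|H\cap V_t|}2 .$$

Let $\Gamma(\tau)$ be the integral up to time $\tau$ of the right side, summed against the rates $\varrho(H)$. Then $\Phi(M)e^{-\Gamma}$ is a bounded supermartingale. Each text is offered during at most one unit interval. So the rate of hitting $u$ and $v$ together has integral at most $D\mu_{uv}$, and therefore $\Gamma\le2|\xi|\beta/(r\Delta)$. Comparing the initial and final times yields
$$\mathsf E(1+\xi)^{Z/(r\Delta)}\le\exp\frac{\xi\bar Z+2|\xi|\beta}{r\Delta}.$$

By Markov's inequality, $Z\log(1+\xi)\le\xi\bar Z+2|\xi|\beta+r\Delta\ell$, except with probability $e^{-\ell}$. Take $\xi=\pm\eta$ with $0<\eta\le1/2$, and use $\log(1+\xi)\ge\xi/(1+\xi)$. Except with probability $2e^{-\ell}$,

$$|Z(y)-\bar Z(y)|\le\eta\bar Z(y)+3\beta+2r\Delta\ell/\eta. \tag{14}$$

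Finally, let $y^{(i)}$ be a bounded, nondecreasing, deterministic sequence. Then $\bar Z(y^{(i)})$ is monotone and varies by at most $n\Delta$. Split the indices into at most $n$ intervals, on each of which it varies by at most $\Delta$. Apply (14) at both ends of every interval, using the limit vector for the last end. Within an interval, $Z$ lies between its values at the ends. This adds at most $(1+\eta)\Delta$ to the error, which proves the following lemma.

**Lemma 8.** *Let $\ell\ge1$ and $0<\eta\le1/2$. With probability at least $1-4ne^{-\ell}$, for all $i$,*
$$|Z(y^{(i)})-\bar Z(y^{(i)})|\le\eta\bar Z(y^{(i)})+3\beta+3r\Delta\ell/\eta .$$

### C. A Bound for All Iterations

The values of $\Delta$ and $\beta$ for the exposure $\lambda_s$ are
$$\Delta_s=D\max_{u\ne s}\mu_{su},\qquad\beta_s=D^2\sum_{\{u,v\}\subseteq\mathcal S\setminus\{s\}}\mu_{suv}\,\mu_{uv}.$$
For the testing error they are $\Delta_0=\max_u\mu_u$ and $\beta_0=D\sum_{\{u,v\}}\mu_{uv}^2$. For $s\in\mathcal S\cup\{0\}$, put
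$$h_s=3\beta_s+3r\Delta_s\ell/\eta.$$

**Theorem 9.** *Consider any language and any learner of capacity $r$. Let $0<\delta<1$, $0<\eta\le1/2$ and $\ell\ge\log(16n^2/\delta)$. Define*
$$y_\pm^{(0)}=0,\qquad y_{\pm,s}^{(i+1)}=\big[(1\pm\eta)F_s(y_\pm^{(i)})\pm h_s\big]^+ .$$
*With probability at least $1-\delta$, for all $i\ge0$,*

$$(1-\eta)\,\bar\epsilon(y_+^{(i)})-h_0\le\epsilon(L_i)\le(1+\eta)\,\bar\epsilon(y_-^{(i)})+h_0. \tag{15}$$

*If $h_s\le\eta\lambda_s(\emptyset)$ for every skill $s$, then on the same event*

$$(1-\eta)\,\mathcal E((1+2\eta)D)-h_0\le\epsilon(L)\le(1+\eta)\,\mathcal E((1-2\eta)D)+h_0. \tag{16}$$

*Proof.* Both sequences are bounded and nondecreasing. Apply Lemma 8 along each of them to the $n$ exposures and to $\epsilon$. The total failure probability is at most $8n(n+1)e^{-\ell}\le\delta$. Outside the failure event, for all $s$ and $i$,
$$\lambda_s(A(y_-^{(i)}))\ge y_{-,s}^{(i+1)},\qquad\lambda_s(A(y_+^{(i)}))\le y_{+,s}^{(i+1)}.$$
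Induction in (4) gives $A(y_-^{(i)})\subseteq L_i\subseteq A(y_+^{(i)})$, and (15) follows.

Under the extra hypothesis, $h_s\le\eta F_s$. So $y_+^{(i)}$ is at most the $i$th iterate of $(1+2\eta)F$, and $y_-^{(i)}$ is at least the $i$th iterate of $(1-2\eta)F$. Letting $i\to\infty$ gives (16). ∎

## VI. Multiple Classes with Arbitrary Frequencies

### A. The Multi-Class Law

Partition the skills into classes $\mathcal S_1,\dots,\mathcal S_K$. We assume the following.

**(M1)** (Classes of texts) A text has class $j$ with probability $\alpha_j$. Given its class, it contains each skill $s$ independently with probability $w_{s,j}$, where $\prod_s(1-w_{s,j})\ge e^{-c}$.

**(M2)** (Learning rule) The learner acquires the novel skills of a text when their vector of class counts lies in a set $\mathcal N$. This set is closed downwards and contains the unit vectors. Each of its members has coordinate sum at most $r$.

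Note that (M1) implies $\sum_sw_{s,j}\le c$. For $\rho\in[0,\infty)^K$, take a vector of independent Poisson variables with means $\rho$ and add the $k$th unit vector. Let $P_{{\rm suc},k}(\rho)$ be the probability that the result lies in $\mathcal N$. Let $\rho_j(y)$ be the vector with coordinates $\rho_{k,j}(y)=\sum_{u\in\mathcal S_k}w_{u,j}e^{-y_u}$. For $s\in\mathcal S_k$, define

$$\hat F_s(y)=D\sum_j\alpha_jw_{s,j}P_{{\rm suc},k}(\rho_j(y)),\qquad\hat\epsilon(y)=\sum_j\alpha_j\big(1-e^{-\sum_k\rho_{k,j}(y)}\big). \tag{17}$$

Let $\hat y(D)$ be the least fixed point of $\hat F$, and put $\hat{\mathcal E}(D)=\hat\epsilon(\hat y(D))$. When $w_{s,j}=c_{k,j}/|\mathcal S_k|$, the iteration of $\hat F$ is the multi-class recursion of [4].

**Corollary 10.** *Assume (M1) and (M2). Let $m=D\min_j\alpha_j\ge1$, $0<\delta<1$ and $\ell=\log(32n^2D/\delta)$. There is a constant $C$, depending only on $c$ and $r$, such that the following holds. If $C\ell/\sqrt m\le\eta\le1/4$, then with probability at least $1-\delta$,*
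$$(1-\eta)\,\hat{\mathcal E}((1+4\eta)D)-\frac{C\ell^2}{m\eta}\le\epsilon(L)\le(1+\eta)\,\hat{\mathcal E}((1-4\eta)D)+\frac{C\ell^2}{m\eta}.$$

*Proof.* All implied constants depend only on $c$ and $r$.

**(i) Removing common skills.** Put $d_s=D\mu_s$, so that $\lambda_s(\emptyset)\ge e^{-c}d_s$. Call $s$ *common* if $d_s>2e^c\ell$, and *rare* otherwise. Except with probability $ne^{-2\ell}\le\delta/2$, every common skill is learned in the first iteration. On this event, erasing the common skills from all texts does not change the final testing error. Primes will refer to this reduced language.

**(ii) Applying Theorem 9.** A rare skill has $w_{u,j}\le d_u/m\le\omega$, where $\omega=2e^c\ell/m$. In the reduced language, therefore, $D\mu_{uv}\le\omega d_u\le m\omega^2$, and
$$\Delta_s\le\omega d_s,\qquad\beta_s\le c^2m\omega^2d_s,\qquad\Delta_0\le\omega,\qquad\beta_0\le c^2m\omega^2 .$$
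So $h_s=O(d_s\ell^2/(m\eta))$ and $h_0=O(\ell^2/(m\eta))$. For large $C$, we have $h_s\le\eta e^{-c}d_s\le\eta\lambda'_s(\emptyset)$. Thus (16) holds for the reduced language, except with probability $\delta/2$.

**(iii) Poisson approximation.** Suppose that $y_u\in[\ell,\infty]$ for all common $u$. Bernoulli and Poisson variables of mean $p$ can be coupled to differ with probability at most $p^2$. Consider the class counts of the rare skills of a class $j$ text that lie outside $\tilde A(y)$, with or without one given skill omitted. Their law is within total variation distance
$$c\omega+\omega+ce^{-\ell}=O(\ell/m)$$
of the Poisson law with means $\rho_j(y)$. Both $F'_s$ and $\hat F_s$ are at least $e^{-c}d_s$. Hence, for large $C$ and rare $s$,

$$\frac{\hat F_s(y)}{1+\eta}\le F'_s(y)\le(1+\eta)\hat F_s(y),\qquad|\bar\epsilon'(y)-\hat\epsilon(y)|=O(\ell/m). \tag{18}$$

**(iv) Comparing fixed points.** The vector $y=\hat y((1+4\eta)D)$ is at least $\ell$ on the common skills. By (18), it satisfies $(1+2\eta)F'(y)\le y$ on the rare skills. So it dominates $y'((1+2\eta)D)$ there, and
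$$\mathcal E'((1+2\eta)D)\ge\hat{\mathcal E}((1+4\eta)D)-O(\ell/m).$$
Next, extend $y=y'((1-2\eta)D)$ by $+\infty$ on the common skills. By (18), $(1-4\eta)\hat F(y)\le y$. So $y\ge\hat y((1-4\eta)D)$, and
$$\mathcal E'((1-2\eta)D)\le\hat{\mathcal E}((1-4\eta)D)+O(\ell/m).$$
Substituting these two bounds into (16) completes the proof. ∎

### B. Zipf-Distributed Skills

Take one class of texts and one class of skills. Let $n=\lceil D\rceil$ and $w_s=w_1s^{-\nu}$, where $0<w_1<1$ and $\nu>1$ are fixed. The fixed point of (17) satisfies
$$\rho=\sum_sw_se^{-Dw_sP_{\rm suc}(\rho)}.$$
Since $P_{\rm suc}(\rho)\ge e^{-\rho}\ge e^{-c}$, we have $\rho\to0$ and $P_{\rm suc}(\rho)\to1$ as $D\to\infty$. Compare the sum with an integral, and apply Corollary 10 with arbitrarily small fixed $\eta$ and $\delta$. This gives, in probability,
$$D^{1-1/\nu}\,\epsilon(L)\longrightarrow\int_0^\infty w_1x^{-\nu}e^{-w_1x^{-\nu}}\,dx=\frac{w_1^{1/\nu}}{\nu}\,\Gamma(1-1/\nu),$$
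where $\Gamma$ now denotes the gamma function. The exponent is known from models with one skill per text [19], [20]. Here the same power law holds for texts with several skills, and its constant is the same for every learner satisfying (M2).

## VII. Conclusions and Future Directions

We determined the worst-case accuracy of density evolution for the 1-skill learner on $\kappa$-spread languages. The window has order $\sqrt{\kappa\log(2+n\kappa)}$. We also extended the scaling law of [4] to learners of capacity $r$, to many classes and to arbitrary frequencies. The following questions are not settled here.

(i) *Constants:* The constants in Theorems 5 and 6 are far apart. We also do not describe the distribution inside the window, as [7] does for an exchangeable ensemble.

(ii) *Other learners:* We have not shown that the terms $\beta_s$ and the factor $\log n$ in Theorem 9 are optimal. Definition 7 also excludes rules under which one text releases its skills over several iterations.

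(iii) *Strongly tied skills:* When some skills nearly always occur together, $\kappa$ is not small. Proposition 3 remains exact, but the recursion (3) would have to track groups of skills.
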